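\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Rbar}{\overline{R}}
\newcommand{\Rfix}{R^{\mathrm{fix}}}
\newcommand{\greedy}{\sigma^{\mathrm{greedy}}}

\title{Minimax Feature Highlighting\\ for Naive Agents with Private Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Showing a decision-maker the most surprising features of a case can be much more useful than showing a fixed list. \citet{GS} prove that, for an agent who understands the selection rule, unknown private information cannot undo this gain. They note that their argument fails for a \emph{naive} agent, who ignores selection. We ask which policy is minimax for that agent. For $d$ independent binary features and squared loss, no deterministic policy improves on the best fixed set by more than $15\sqrt{d\log d}$ in the worst case. We compute the limiting worst-case risk of greedy highlighting and find that it exceeds the risk of showing nothing. When the features are sufficiently skewed, a policy that secretly randomizes its selection, including the number of features it shows, recovers a gain linear in $d$. Under logarithmic loss and large enough bandwidth, we determine the limiting minimax risk over all randomized policies exactly.
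\end{abstract}

\section{Introduction}

A physician who reads a few highlighted lines of a medical record has usually also seen the patient. The designer of the highlighting tool rarely knows what that encounter revealed. A guarantee for the tool is therefore most useful if it holds whatever else its user knows.

\citet{GS} study such tools in a model where an algorithm reveals at most $k$ of $d$ features. A \emph{sophisticated} agent draws inferences from the choice of features, and a \emph{naive} agent uses only their values. Guo and Spiess make the case for designing for the naive agent, and show that revealing the largest surprises then does much better than revealing a fixed set. They also prove a robustness result: for a sophisticated agent, having no private information is the worst case. They observe that this result does not extend to the naive agent. So the robustness guarantee is missing for the very agent whom they recommend designing for.

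In this article, we ask what highlighting can guarantee to a naive agent with unknown private information. Our agent has the correct prior and knows the distribution of their private signal. Neglect of the selection rule is their only mistake.

We first show that, for independent binary features, the advantage of contextual highlighting disappears. Against every deterministic policy there is a private signal that brings the risk within $O(\sqrt{d\log d})$ of that of the best fixed set, or above it. Without private information, the advantage is typically of order $d$. The signal that removes it carries only $O(\log d)$ nats about the instance.

The reason is as follows. Suppose that a private source produces noise on ordinary cases and is informative on a very rare class of unusual ones. A Bayesian almost always disregards it. But a policy that reveals surprises makes ordinary cases look unusual to a naive agent, who assumes that the hidden features contain their normal share of further surprises. This agent reads the noise as evidence and becomes confident about the wrong instance.

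For the greedy policy of \citet{GS}, we compute the damage exactly. Throughout their limited-bandwidth regime with identically distributed features, its worst-case risk is strictly larger than the risk of highlighting nothing. For fair coins, the agent can be made nearly certain of the wrong value of almost every hidden feature.

We then show that randomization changes the answer. We give a policy that favors surprising features and secretly draws the number of hidden features from a log-uniform distribution. For sufficiently skewed features, its worst-case risk is below that of every fixed set by an amount linear in $d$. Under logarithmic loss we prove a lower bound for all randomized policies, which matches when the bandwidth is large enough. The same bound shows that, under this loss, fixed sets remain asymptotically minimax for features that are not too skewed.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:det}, \ref{sec:greedy} and \ref{sec:rand} treat deterministic, greedy and randomized policies. Section~\ref{sec:ext} considers restricted signals and open cases, and Section~\ref{sec:concl} concludes. Full proofs are in the appendix.

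\section{Related Literature}\label{sec:lit}

\subsection{Highlighting and Selection Neglect}

The closest work is \citet{GS}. We use their model, their independent binary benchmark (their Section~6), and their definition of risk under private information (their Section~8.3). Their Proposition~5 solves the minimax problem for sophisticated agents. We know of no earlier solution for naive agents.

Selection neglect has been documented in experiments by \citet{Enke} and \citet{Farina}. \citet{Rubin} and \citet{GH} give conditions under which a selection mechanism can be ignored. \citet{TR} show that conditioning on an auxiliary variable can increase missing-data bias. We optimize over all such variables, and then over the selection mechanism.

\subsection{Robust Design and Non-Bayesian Updating}

It is well known that information can harm a non-Bayesian agent \citep{MS,Whitmeyer}. Our results quantify the harm when the designer controls the source of the agent's error. \citet{HW} and \citet{DP} study persuasion of Bayesian receivers whose outside information is unknown. With aligned preferences, such information would be harmless. A recent working paper \citep{Bonn} asks when information is robustly beneficial to a receiver who misperceives their background sources. Our agent perceives the background source correctly and misreads only the designer's message.

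\subsection{Sources of the Techniques}

Lemma~\ref{lem:weights} is a form of the splitting argument in \citet{KG}. Lemma~\ref{lem:gamma} uses the Dirichlet random measures of \citet{Ferguson}. The chain-rule step in Theorem~\ref{thm:rand} adapts the pinning lemma \citep{Montanari,RT}. The signal in Theorem~\ref{thm:log} is modeled on the random energy model of \citet{Derrida}, in which a few terms dominate an exponentially long sum.

\section{A Model of Highlighting with Private Information}\label{sec:model}

An instance $X\in\{0,1\}^d$ has independent coordinates $X_i\sim\mathrm{Bern}(p_i)$ with $0<p_i<1$. Write $\P$ for its law, $v_i=p_i(1-p_i)$, and $V=\sum_i v_i\le d/4$. Logarithms are natural, $h$ is binary entropy, and $\KL(s\|p)$ is the divergence of $\mathrm{Bern}(s)$ from $\mathrm{Bern}(p)$.

\paragraph{Signals and policies.}
A \emph{private signal} is any random vector $H$ jointly distributed with $X$. It can be made bounded by a one-to-one transformation. A policy $\sigma$ observes $X$ and highlights a set $I\subseteq[d]$ with $|I|\le k$. We write $U=[d]\setminus I$ for the hidden set. A \emph{randomized} policy may also use secret coins, that is, coins independent of $(X,H)$.

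\paragraph{Naive beliefs.}
After seeing $H$ and $(I,x_I)$, the agent conditions the posterior $\P(\cdot\mid H)$ on the \emph{cell}
\[
C=\{y\in\{0,1\}^d: y_I=x_I\}.
\]
Let $q\in[0,1]^d$ be the mean of the resulting belief. Write $q_i(1)=q_i$ and $q_i(0)=1-q_i$.

\paragraph{Loss and design objective.}
The vector $q$ is the agent's Bayes action under both squared and logarithmic loss. The corresponding risks are
\[
R(\sigma;H)=\E\|q-X\|_2^2,
\qquad
R_{\log}(\sigma;H)=\E\sum_{i}\log\frac1{q_i(X_i)}.
\]
The designer minimizes the worst-case risk $\Rbar(\sigma)=\sup_H R(\sigma;H)$, or its analogue $\Rbar_{\log}(\sigma)$.

\paragraph{The fixed benchmark.}
If $I$ is constant, naive beliefs are correct and a private signal can only help. The best fixed set therefore has worst-case squared risk
\[
\Rfix=\min_{|U|\ge d-k}\ \sum_{i\in U}v_i.
\]
If all $p_i$ equal $p$, its worst-case logarithmic risk is $(d-k)h(p)$.

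\section{Deterministic Policies and the Cost of Private Information}\label{sec:det}

Two features are enough for a private signal to do harm.

\begin{example}[A harmful alarm]\label{ex}
Let $d=2$, $k=1$ and $p_1=p_2=p<1/2$. Reveal the second feature at $x=(0,1)$ and the first feature otherwise. This rule always reveals a largest surprise, and without private information its risk is $2p^2(1-p)$.

Now let an alarm sound always at $(0,1)$, with probability $p/(1-p)$ at $(0,0)$, and never elsewhere. An agent who hears it and sees $X_1=0$ sets $q_2=1/2$, although the selection rule implies $X_2=0$. The risk is then at least $p(1-p)/4$.

For small $p$ this is nearly the worst case. If $Q$ is the posterior given any signal, the conditional risk is
\[
\frac{Q_{00}Q_{01}^2}{(Q_{00}+Q_{01})^2}+\frac{Q_{10}Q_{11}}{Q_{10}+Q_{11}}+\frac{Q_{01}Q_{11}^2}{(Q_{01}+Q_{11})^2}
\le \frac{Q_{01}+5Q_{11}}4.
\]
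Hence $\Rbar(\sigma)\le p(1-p)/4+5p^2/4$, whereas $\Rfix=p(1-p)$.
\end{example}

In the example, part of the advantage of context survives. In high dimension, whatever survives is of lower order.

\begin{theorem}[Fixed sets are asymptotically minimax among deterministic policies]\label{thm:det}
For all $d\ge2$, $k$ and $p_1,\dots,p_d$, and every deterministic policy $\sigma$, there is a private signal $H$ with
\[
R(\sigma;H)\ \ge\ \Rfix-30\sqrt{V\log d}.
\]
The mutual information between this signal and $X$ is at most $\log(5d)$.
\end{theorem}

\begin{proof}[Proof sketch]
Call $y$ a decoy if its total surprise $\sum_i(y_i-p_i)^2$ is unusually large. Decoys are rare. But whenever the policy gains appreciably on a typical instance, decoys make up almost all of the prior mass of the cell. We construct a signal that multiplies the prior weights of the decoys by random factors, scaled so that a few decoys dominate the cell. The agent's action then varies by enough to cancel the gain.
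\end{proof}

The bound also applies to a randomized policy if the private signal may depend on its coins, since we can condition on them.

\section{Asymptotic Worst-Case Risk of Greedy Highlighting}\label{sec:greedy}

For the rest of the article we work under the following assumption, and all limits are as $d\to\infty$.

\paragraph{Standing assumption.}
All $p_i$ equal a fixed $p\in(0,\frac12]$, and $k/d\to\alpha\in(0,1)$.

\medskip
The greedy policy $\greedy$ is procedure (b) in Section~6.2 of \citet{GS}. It reveals the first $k$ ones, and pads with zeros if there are fewer. For $\alpha<p$, they show that its risk per feature without private information tends to $p(1-p)-\alpha(1-p)^2$.

\begin{theorem}[Worst-case risk of the greedy policy]\label{thm:greedy}
Let $\alpha<p$ and $\beta=\alpha/p$. Then $\Rbar(\greedy)/d$ converges to the maximum of
\begin{equation}\label{eq:obj}
(\beta-\alpha)s_1+(1-\beta)\min\{p+s_2,\ 2-p-s_2\}
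\end{equation}
over all $s_1,s_2\in[0,1]$ such that
\begin{equation}\label{eq:con}
(\beta-\alpha)\KL(s_1\|p)+(1-\beta)\KL(s_2\|p)\le(\beta-\alpha)\log\frac1{1-p}.
\end{equation}
\end{theorem}

The policy scans about $\beta d$ features and skips about $(\beta-\alpha)d$ zeros. The right side of \eqref{eq:con} is the information in these zeros, which the naive agent ignores. It acts as a budget for false beliefs. The agent can be led to believe in a density $s_1$ of ones among the skipped features, and a density $s_2$ among those never scanned.

Taking $s_1=s_2=p$ gives the value $\beta p(1-p)+2(1-\beta)p$. This exceeds $p(1-p)$, the worst-case risk per feature of highlighting nothing. For $p=\frac12$, the choice $s_1=1$, $s_2=\frac12$ is feasible and gives $1-\alpha$. The average loss on a hidden feature then tends to its largest possible value, one.

\section{Secretly Randomized Policies}\label{sec:rand}

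The signal in Theorem~\ref{thm:det} is tuned to the prior probability of the cell. A designer can obstruct this tuning by making the number of highlighted features unpredictable.

\subsection{A Policy with a Robust Gain}

Call $(\nu,r)\in[0,p]\times(1,\infty)$ \emph{admissible} if $r(1-\alpha)<(1-p)/(1-\nu)$. Put $m_0=d-k$ and $m_1=\lfloor rm_0\rfloor$. The policy $\sigma_{\nu,r}$ has three steps.
\begin{enumerate}
\item Declare every zero eligible for hiding. Declare each one eligible independently with probability $\nu(1-p)/(p(1-\nu))$. If fewer than $m_1$ features are eligible, highlight $[k]$ and stop.
\item Independently draw $M\in\{m_0,\dots,m_1\}$ with $\P(M=m)$ proportional to $1/m$.
\item Hide a uniformly random set of $M$ eligible features, and highlight all others.
\end{enumerate}

\begin{theorem}[Guarantees for random-length highlighting]\label{thm:rand}
For every admissible $(\nu,r)$,
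\begin{align*}
\limsup\frac{\Rbar(\sigma_{\nu,r})}{d}&\le(1-\alpha)\,\frac{(r-1)\nu(1-\nu)+\frac r2\KL(\nu\|p)}{\log r},\\
\limsup\frac{\Rbar_{\log}(\sigma_{\nu,r})}{d}&\le(1-\alpha)\,\Phi(\nu,r),
\qquad \Phi(\nu,r):=\frac{(r-1)h(\nu)+r\KL(\nu\|p)}{\log r}.
\end{align*}
If $p<(2-\sqrt2)/4\approx0.146$, then for every $\alpha$ some admissible pair makes the first bound strictly smaller than $\lim\Rfix/d$. If $p\le0.13$, then for every $\alpha$ some admissible pair makes the second bound strictly smaller than $(1-\alpha)h(p)$.
\end{theorem}

Without private information, coins are useless against a naive agent, because the designer can optimize instance by instance. With it, Theorems~\ref{thm:det} and \ref{thm:rand} show that coins can lower the minimax squared risk by an amount linear in $d$.

\subsection{The Minimax Risk under Logarithmic Loss}

Define
\[
w^*(p)=\inf_{0\le\nu\le p,\ r>1}\Phi(\nu,r).
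\]
Taking $\nu=p$ and $r\downarrow1$ shows that $w^*(p)\le h(p)$.

\begin{theorem}[Minimax risk over all randomized policies]\label{thm:log}
\leavevmode
\begin{enumerate}
\item[(i)] For every $w<w^*(p)$ there are private signals $H_d$ such that
\[
\inf_\sigma R_{\log}(\sigma;H_d)\ge(1-\alpha)wd-o(d),
\]
where the infimum is over all randomized policies.
\item[(ii)] There is $\alpha_0(p)<1$ such that, for all $\alpha>\alpha_0(p)$,
\[
\lim\frac1d\inf_\sigma\Rbar_{\log}(\sigma)=(1-\alpha)\,w^*(p).
\]
If $w^*(p)=h(p)$, we may take $\alpha_0=0$, and a fixed set attains the limit. Otherwise $\Phi$ has a minimizer $(\nu^*,r^*)$, we may take $\alpha_0=1-(1-p)/(r^*(1-\nu^*))$, and $\sigma_{\nu^*,r^*}$ attains the limit.
\item[(iii)] If $0.16\le p\le\frac12$, then $w^*(p)=h(p)$.
\end{enumerate}
\end{theorem}

The signal in part (i) does not depend on the policy, so the lower bound holds even for a designer who knows its distribution.

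Under logarithmic loss, context therefore has a robust value of order $d$ at every bandwidth when $p\le0.13$, and at no bandwidth when $p\ge0.16$. For rare features the gain is large. We have $\Phi(0,e)=e\log\frac1{1-p}\sim ep$ as $p\to0$, whereas $h(p)\sim p\log(1/p)$. For $\alpha>1-1/e$, the ratio of the fixed risk to the minimax risk is thus unbounded as $p\to0$.

\section{Extensions}\label{sec:ext}

\subsection{Feature-by-Feature Private Information}

Our harmful signals concern the instance as a whole. A designer who can rule out such signals keeps the advantage of greedy highlighting.

\begin{proposition}[Separate signals preserve the gain]\label{prop}
Let $\alpha<p$. Uniformly over signals $H=(H_1,\dots,H_d)$ for which the pairs $(X_i,H_i)$ are independent,
\[
R(\greedy;H)/d\le p(1-p)-\alpha\bigl(\tfrac34-p\bigr)+o(1).
\]
For $p<\frac12$, the limit of this bound is strictly below $\lim\Rfix/d$.
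\end{proposition}

\subsection{Open Cases}

We have not determined the randomized minimax risk under squared loss. Under logarithmic loss, our bounds need not match when $\alpha\le\alpha_0(p)$. Our proofs also rely on independence across features.

\section{Conclusion}\label{sec:concl}

A policy that works well for naive agents need not work well for naive agents who know something else. When private information is unrestricted, deterministic highlighting of independent binary features guarantees essentially no more than a fixed list, and the greedy rule can be worse than showing nothing. A better guarantee requires either assumptions about the user's other sources or secret randomization.

\appendix
\section*{Proofs}

We begin with two lemmas for constructing private signals.

\begin{lemma}[Signals from random weights]\label{lem:weights}
Let $J$ be a signal with finitely many values, and put $\mu_j(y)=\P(X=y,J=j)$. For each $j$, let $W^j$ be a nonnegative random vector indexed by $\{0,1\}^d$ with $\E W^j_y=\mu_j(y)$. Then there is a signal $H=(J,W)$ such that $\P(X=y\mid H)$ is proportional to $W_y$. If $W^j_x$ is a positive constant, then given $X=x$ and $J=j$, the vector $W$ has the law of $W^j$.
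\end{lemma}

\begin{proof}
Define $\P(X=y,J=j,W\in\mathrm{d}z)=z_y\,\P(W^j\in\mathrm{d}z)$. Integrating over $z$ returns $\mu_j(y)$, and both claims can be read from this formula.
\end{proof}

Let $\mu$ be a finite measure on $\{0,1\}^d$, let $D$ be a set of \emph{decoys}, and let $b>0$. The \emph{Gamma weights} for $(\mu,D,b)$ are $W_y=\mu(y)$ for $y\notin D$ and $W_y=G_y/b$ for $y\in D$. Here the $G_y$ are independent Gamma variables with shape $b\mu(y)$ and scale one, and shape zero means $G_y=0$. Thus $\E W_y=\mu(y)$.

\begin{lemma}[Loss under Gamma weights]\label{lem:gamma}
Suppose that a set $C$ satisfies $a:=b\mu(C\cap D)\in(0,1]$ and $\mu(C\setminus D)\le\rho\,\mu(C\cap D)$ for some $\rho\le1$. Let $\bar y$ be the mean of $\mu(\cdot\mid C\cap D)$, and let $\bar v$ be the sum of its coordinate variances. Then $q=\sum_{y\in C}W_y\,y/\sum_{y\in C}W_y$ satisfies, for every $x\in\{0,1\}^d$,
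\[
\E\|q-x\|_2^2\ge\|\bar y-x\|_2^2+(1-a)\bar v-6d\rho^{a/2}.
\]
\end{lemma}

\begin{proof}
The sum $G=\sum_{y\in C\cap D}G_y$ is Gamma with shape $a$, and $(G_y/G)_{y\in C\cap D}$ is Dirichlet with total parameter $a$. By the Dirichlet covariance formula, $q'=\sum_{y\in C\cap D}G_y\,y/G$ satisfies
\[
\E\|q'-x\|_2^2=\|\bar y-x\|_2^2+\frac{\bar v}{1+a}\ge\|\bar y-x\|_2^2+(1-a)\bar v.
\]
The share $\omega$ of the weight of $C$ that lies outside $D$ is at most $\min\{1,a\rho/G\}$. Also $\P(G\le t)\le t^a/\Gamma(1+a)\le2t^a$. Taking $t=a\sqrt\rho$ gives $\E\omega\le\sqrt\rho+2\rho^{a/2}\le3\rho^{a/2}$. Finally, $|q_i-q_i'|\le\omega$ for every $i$, so $\|q-x\|_2^2\ge\|q'-x\|_2^2-2d\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Put $\Delta=5\sqrt{V\log d}$. If $\Delta\ge V$, a constant signal suffices. Otherwise $V>\Delta>25\log d$, and $d\ge4V$ forces $d>600$.

For $A\subseteq[d]$, let $S_A(y)=\sum_{i\in A}(y_i-p_i)^2$ and $V_A=\sum_{i\in A}v_i$. Write $S=S_{[d]}$. The summands are independent and lie in $[0,1]$, so the Chernoff bounds give
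\[
\P(S_A\le V_A-t)\le e^{-t^2/(2V)}\quad(t\ge0),
\qquad
\P(S>V+\Delta)\le e^{-\Delta^2/(3V)}\le d^{-8}.
\]
Let $D=\{y:S(y)>V+\Delta\}$. Call $x$ \emph{typical} if $|S(x)-V|\le\Delta$ and $\P(x)\ge e^{-d}$. Atypical instances have total probability at most $2d^{-8}+(2/e)^d\le1/d$.

\medskip\noindent\textbf{Step 1: a gain makes the cell look like a decoy.}
For an instance $x$ with hidden set $U$ and cell $C$, define the gain $g=V_U-S_U(x)$. Call $x$ \emph{targeted} if it is typical and $g\ge4\Delta$. For targeted $x$ and $y\in C$,
\[
S(y)=S(x)+g+S_U(y)-V_U.
\]
So $y\notin D$ implies $S_U(y)\le V_U+2\Delta-g\le V_U-g/2$. By independence,
\begin{equation}\label{eq:eps}
\P(D^c\mid C)\le\varepsilon:=e^{-g^2/(8V)}\le d^{-50}.
\end{equation}

\noindent\textbf{Step 2: the signal.}
For targeted $x$, set
\[
j(x)=d+\Bigl\lfloor\log\frac{\Delta}{g\,\P(C\cap D)}\Bigr\rfloor.
\]
Since $1/d\le\Delta/g\le1/4$ and $e^{-d}/2\le\P(C\cap D)\le1$, we have $1\le j(x)\le2d$. For all other $x$, set $j(x)=0$.

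If $X\in D$, draw $J$ uniformly from $\{0,\dots,2d\}$. If $X\notin D$, draw it uniformly with probability $1/d$, and otherwise set $J=j(X)$. Apply Lemma~\ref{lem:weights} with $W^0=\mu_0$ and, for $j\ge1$, with the Gamma weights for $(\mu_j,D,(2d+1)e^{j-d})$.

Given $J$ and the event $X\notin D$, the vector $W$ is independent of $X$. The pair $(J,\mathbf 1\{X\in D\})$ takes at most $4d+2$ values. So the mutual information between $H$ and $X$ is at most $\log(4d+2)+\P(D)\,d\log2\le\log(5d)$.

\medskip\noindent\textbf{Step 3: targeted instances.}
Condition on a targeted $X=x$ and on $J=j(x)$. On $D$ we have $\mu_j=\P/(2d+1)$. In Lemma~\ref{lem:gamma} this gives
\[
a=e^{j(x)-d}\,\P(C\cap D)\in\Bigl(\frac{\Delta}{eg},\frac\Delta g\Bigr].
\]
By \eqref{eq:eps}, $\mu_j(C\setminus D)/\mu_j(C\cap D)\le(4d+2)\varepsilon\le\sqrt\varepsilon=:\rho$. Moreover,
\[
\rho^{a/2}=e^{-ag^2/(32V)}\le e^{-\Delta^2/(8eV)}\le1/d.
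\]
The law $\P(\cdot\mid C\cap D)$ is within total variation $\varepsilon$ of $\P(\cdot\mid C)$. Hence $\|\bar y-x\|_2^2\ge S_U(x)-2d\varepsilon$ and $\bar v\ge V_U-d\varepsilon$. By the two lemmas, the conditional expected loss is at least
\[
S_U(x)+(1-a)V_U-7=V_U+(1-a)S_U(x)-ag-7\ge\Rfix-\Delta-7.
\]

\noindent\textbf{Step 4: the other typical instances.}
Condition on a typical, untargeted $X=x$ and on $J=0$. For every $y$ we have $\P(J=0\mid X=y)\ge1/(d(2d+1))$. The agent's belief therefore has density at most $d(2d+1)$ with respect to the product measure $\P(\cdot\mid C)$, and divergence at most $4\log d$ from it. Divergence from a product measure is at least the sum of the marginal divergences. Pinsker's inequality thus gives $\sum_{i\in U}(q_i-p_i)^2\le2\log d$. Since $S_U(x)\le2V$ and $g<4\Delta$, the Cauchy--Schwarz inequality gives
\[
\|q-x\|_2^2\ge S_U(x)-2\sqrt{2S_U(x)\log d}\ge V_U-5\Delta\ge\Rfix-5\Delta.
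\]

Steps 3 and 4 cover probability at least $1-2/d$, and both give at least $\Rfix-5\Delta$. As $\Rfix\le d/4$, we obtain $R(\sigma;H)\ge\Rfix-5\Delta-\frac12\ge\Rfix-6\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:greedy}]
Let $\tau(y)$ be the position of the $k$th one of $y$, with $\tau(y)=\infty$ if there is none. Put $D=\{y:|\tau(y)-k/p|>d^{2/3}\}$, so that $\P(D)\to0$. For $x\notin D$, write $t=\tau(x)$ and $u=t-k$. Then $u/d\to\beta-\alpha$ and $(d-t)/d\to1-\beta$ uniformly. Given $\tau(X)=t$, the tail $X_{>t}$ is i.i.d.\ $\mathrm{Bern}(p)$.

\medskip\noindent\textbf{Upper bound.}
Fix $\eta>0$ and a signal $H$, and let $Q=\P(\cdot\mid H)$. Consider a set $I$ that is highlighted at some $x\notin D$. Its cell is $C_I=\{y:y_i=1\text{ for all }i\in I\}$. Let $F_I\subseteq C_I$ be the set of $y$ whose first $k$ ones are at $I$, so that $\P(F_I\mid C_I)=(1-p)^u$.

For $y\in C_I$, let $s_1(y)$ and $s_2(y)$ be its densities of ones on $[t]\setminus I$ and on $[d]\setminus[t]$. Let $B_I$ be the set of $y\in C_I$ with
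\[
u\,\KL(s_1(y)\|p)+(d-t)\KL(s_2(y)\|p)>u\log\tfrac1{1-p}+\eta d.
\]
The probability that $n$ independent $\mathrm{Bern}(p)$ variables have mean $s$ is at most $e^{-n\KL(s\|p)}$. Hence $\P(B_I)\le(d+1)^2e^{-\eta d}\,\P(F_I)$. Also,
\[
\E\Bigl[\mathbf 1\{X\in F_I\}\frac{Q(B_I)}{Q(C_I)}\Bigr]
=\E\Bigl[\frac{Q(F_I)\,Q(B_I)}{Q(C_I)}\Bigr]\le\E\,Q(B_I)=\P(B_I).
\]
Let $Y$ be a draw from the agent's belief. The sets $F_I$ are disjoint, so summing over $I$ shows that the probability of $X\notin D$ and $Y\in B_{\greedy(X)}$ is at most $(d+1)^2e^{-\eta d}$.

By Jensen's inequality, the risk is at most $\E\|Y-X\|_2^2$. If $X\notin D$ and its tail has density $p+o(1)$, then
\[
\|Y-X\|_2^2\le u\,s_1(Y)+(d-t)\min\{p+s_2(Y),\,2-p-s_2(Y)\}+o(d).
\]
These estimates are uniform in $H$. So $\limsup\Rbar(\greedy)/d$ is at most the maximum of \eqref{eq:obj} with \eqref{eq:con} relaxed by $2\eta$. Let $\eta\to0$ and use compactness.

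\medskip\noindent\textbf{Lower bound.}
The left side of \eqref{eq:con} is convex and vanishes at $(p,p)$. It therefore suffices to treat $(s_1,s_2)\in(0,1)^2$ for which \eqref{eq:con} is strict. Choose a binary channel that maps $\mathrm{Bern}(p)$ to $\mathrm{Bern}(s_2)$ and changes its input with the largest possible probability, which is $\min\{p+s_2,2-p-s_2\}$.

Define $J$ as follows.
\begin{itemize}
\item If $X\notin D$, set $t=\tau(X)$. Pass the coordinates of $X_{>t}$ independently through the channel to obtain $z$, and set $J=(t,z)$.
\item If $X\in D$, draw $t$ uniformly from $[d]$. If $t>k$ and $X$ has exactly $k+\lfloor s_1(t-k)\rfloor$ ones in $[t]$, set $J=(t,X_{>t})$. Otherwise let $J$ be a null symbol.
\end{itemize}

Fix $x\notin D$ with cell $C$, and $j=(t,z)$ with $t=\tau(x)$. Write $\P_s$ for the i.i.d.\ $\mathrm{Bern}(s)$ law. Any $y\in C$ with $\tau(y)=t$ agrees with $x$ on $[t]$. Any $y$ with $k+\lfloor s_1u\rfloor$ ones in $[t]$ has $\tau(y)\le t-\lfloor s_1u\rfloor$, and so lies in $D$ for large $d$. Therefore
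\begin{align*}
\mu_j(C\setminus D)&=p^k(1-p)^u\,\P_{s_2}(z),\\
\mu_j(C\cap D)&=d^{-1}p^k\,\P\bigl(\mathrm{Bin}(u,p)=\lfloor s_1u\rfloor\bigr)\,\P_p(z).
\end{align*}
The second quantity depends only on $j$. Apply Lemma~\ref{lem:weights} with the Gamma weights for $(\mu_j,D,b_j)$, choosing $b_j$ so that $a=d^{-1/2}$. For labels that cannot arise outside $D$, take $b_j=1$.

With probability tending to one, $X\notin D$, the vector $z$ has density $s_2+o(1)$, and $z$ differs from $X_{>t}$ in a fraction $\min\{p+s_2,2-p-s_2\}+o(1)$ of its coordinates. On this event,
\[
\log\frac{\mu_j(C\setminus D)}{\mu_j(C\cap D)}
=u\log(1-p)+u\,\KL(s_1\|p)+(d-t)\KL(s_2\|p)+o(d)\le-cd
\]
for some constant $c>0$, because \eqref{eq:con} is strict. Every $y$ in the support of $\mu_j(\cdot\mid C\cap D)$ has $\|y-x\|_2^2=\lfloor s_1u\rfloor+\|z-x_{>t}\|_2^2$. This number thus equals $\|\bar y-x\|_2^2+\bar v$. Lemma~\ref{lem:gamma} with $\rho=e^{-cd}$ shows that the conditional expected loss is at least this number minus $O(\sqrt d)$. Dividing by $d$ gives \eqref{eq:obj}.
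\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rand}]
Fix a signal $H$. Each feature is eligible independently with probability $(1-p)/(1-\nu)$. Given the eligible set, the eligible values are i.i.d.\ $\mathrm{Bern}(\nu)$.

\medskip\noindent\textbf{The fallback.}
By admissibility, the policy stops at its first step with exponentially small probability. This event is negligible for squared loss. For logarithmic loss, let $q^0$ be the posterior mean given $(H,X_{[k]})$. Then $\P(q^0_i(X_i)\le s)\le2s$ for all $s$, so $\E[(\log q^0_i(X_i))^2]\le4$. By Cauchy--Schwarz, the event contributes $o(1)$ to the risk, uniformly in $H$. From now on, condition on its complement.

\medskip\noindent\textbf{A budget for the agent's errors.}
Implement the last step by drawing a uniformly random ordered tuple $(i_1,\dots,i_{m_1})$ of distinct eligible features and hiding $i_1,\dots,i_M$. Condition on the tuple and on the values outside it. The values in the tuple are then i.i.d.\ $\mathrm{Bern}(\nu)$, and $H$ is drawn from its usual law given $X$. Let $\widetilde L$ be this joint law of the values and $H$. Let $L$ be the same law with $p$ in place of $\nu$. The divergence of $\widetilde L$ from $L$ is $m_1\KL(\nu\|p)$.

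Let $\tilde q^m$ and $q^m$ be the conditional means of $X$ given $(H,X_{i_{m+1}},\dots,X_{i_{m_1}})$ under $\widetilde L$ and $L$, respectively. Then $q^m$ is the naive action when $M=m$. Put $\kappa_m=\E\,\KL(\tilde q^m_{i_m}\|q^m_{i_m})$. The chain rule, applied in the order $H,X_{i_{m_1}},\dots,X_{i_1}$, gives
\[
\sum_{m=1}^{m_1}\kappa_m\le m_1\KL(\nu\|p).
\]
The number $\tilde q^m_{i_m}$ is a true conditional probability, and its mean is $\nu$. By concavity and Pinsker's inequality,
\[
\E(q^m_{i_m}-X_{i_m})^2\le\nu(1-\nu)+\frac{\kappa_m}2,
\qquad
\E\log\frac1{q^m_{i_m}(X_{i_m})}\le h(\nu)+\kappa_m.
\]
The vector $q^m$ does not depend on the order of $i_1,\dots,i_m$, and this order is uniform given everything else. So the risk given $M=m$ is $m$ times the risk on coordinate $i_m$. Finally, $\P(M=m)=1/(m\Lambda)$ with $\Lambda=\sum_{m=m_0}^{m_1}1/m\to\log r$. The logarithmic risk is therefore at most
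\[
\frac{(m_1-m_0+1)h(\nu)+m_1\KL(\nu\|p)}{\Lambda}+o(1).
\]
The squared risk is bounded in the same way. This proves both displayed bounds.

\medskip\noindent\textbf{Strict improvement.}
Put $v=p(1-p)$ and $\lambda=\log\frac{1-p}p$. Take $r=1+t$ and $\nu=p-ct$ for a constant $c>0$. This pair is admissible for small $t>0$. After division by $1-\alpha$, the two bounds are
\[
v+t\Bigl(\frac v2-c(1-2p)+\frac{c^2}{4v}\Bigr)+O(t^2),
\qquad
h(p)+t\Bigl(\frac{h(p)}2-c\lambda+\frac{c^2}{2v}\Bigr)+O(t^2).
\]
At $c=2v(1-2p)$, the first bracket equals $v(\frac12-(1-2p)^2)$. This is negative for $p<(2-\sqrt2)/4$. At $c=v\lambda$, the second bracket equals $(h(p)-v\lambda^2)/2$. For $p\le0.13$ we have $\lambda>1.9$ and $\log\frac1{1-p}<0.14$, so
\[
h(p)\le p\bigl(1+\log\tfrac1p\bigr)<p(\lambda+1.14)<0.87\,p\lambda^2\le v\lambda^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
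Put $\iota_0=\log\frac1{1-p}$ and $\iota_1=\log\frac1p$, and define
\[
c(\nu)=(1-\nu)\iota_0+\nu\iota_1=h(\nu)+\KL(\nu\|p).
\]
The function $c$ is nondecreasing, $c(p)=h(p)$, and
\begin{equation}\label{eq:Phi}
\Phi(\nu,r)=\frac{r\,c(\nu)-h(\nu)}{\log r}=\frac{r-1}{\log r}\,c(\nu)+\frac{\KL(\nu\|p)}{\log r}.
\end{equation}
We abbreviate $w^*=w^*(p)$, and note that $w^*\ge\iota_0>0$.

\medskip\noindent\textbf{Part (i), Step 1: the signal.}
Fix $0<w<w^*$. Put $\theta=w(d-k)$ and $N=e^{dh(p)}$. Let $T$ be the set of instances whose number of ones is within $d^{2/3}$ of $pd$, and let $D=T^c$. For $y\in T$, set $W_y=\P(y)$. For $y\in D$, set
\[
W_y=\frac1{N\,\Gamma(1+\theta)}\sum_{l=1}^{N_y}E_{y,l}^{\,\theta},
\]
where $N_y\sim\mathrm{Poisson}(N\P(y))$, the $E_{y,l}$ are standard exponential, and all these variables are independent. Then $\E W_y=\P(y)$. Let $H_d$ be the signal from Lemma~\ref{lem:weights} with constant $J$.

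Fix $x\in T$ and any hidden set $U$ of size $m\ge d-k$, with cell $C$. For $i\in U$, put $C_i=\{y\in C:y_i=x_i\}$. Write $W(C)=\sum_{y\in C}W_y$. We will show that
\begin{equation}\label{eq:goal}
\sum_{i\in U}\E\log\frac{W(C)}{W(C_i)}\ge\theta-o(d).
\end{equation}
All error terms below are uniform in $x$, $U$ and $i$. This proves (i), because $\P(T)\to1$ and, given $X=x\in T$ and the policy's coins, $W$ has the law just described.

\medskip\noindent\textbf{Step 2: the two parts of the cell.}
Let $\nu$ be the density of ones of $x$ on $U$. Put $c=c(\nu)$ and $\gamma=\theta/(mc)$, so that $\gamma\le w/c\le w/\iota_0$ and $\sum_{i\in U}\iota_{x_i}=mc$. Write $\nu(1)=\nu$ and $\nu(0)=1-\nu$.

Every $y\in T$ has $N\P(y)=e^{o(d)}$. In particular, $N\P(C)=N\P(x)e^{mc}=e^{mc+o(d)}$. Every $y\in C\cap T$ has density $\nu+o(1)$ on $U$. By counting and by symmetry within $U$, the numbers $A=N\P(C\cap T)$ and $A_i=N\P(C_i\cap T)>0$ satisfy
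\begin{equation}\label{eq:A}
\log A\le mh(\nu)+o(d),
\qquad
A_i/A=\nu(x_i)+o(1).
\end{equation}

Next, $T$ confines the number of hidden ones to an interval of length $2d^{2/3}$. This interval misses one of the values $\lfloor pm\rfloor$ and $\lfloor pm\rfloor+\lceil3d^{2/3}\rceil$, each of which has probability $e^{-o(d)}$. Hence $\P(D\mid C)=e^{-o(d)}$. By Hoeffding's inequality, the density on $U$ under $\P(\cdot\mid C\cap D)$ then tends to $p$ in probability. By symmetry again,
\[
B:=\log\bigl(N\P(C\cap D)\bigr)=mc+o(d),
\qquad
\delta_i:=\log\frac{\P(C\cap D)}{\P(C_i\cap D)}=\iota_{x_i}+o(1).
\]

\noindent\textbf{Step 3: a coupling.}
Let $\xi_1<\xi_2<\cdots$ be a unit-rate Poisson process on $(0,\infty)$, and define
\[
Z(b)=\frac1{\Gamma(1+\theta)}\sum_l(b-\log\xi_l)_+^\theta.
\]
The positive values of $b-\log\xi_l$ form a $\mathrm{Poisson}(e^b)$ number of standard exponentials. So $NW(C)$ has the law of $A+Z(B)$, and $NW(C_i)$ has the law of $A_i+Z(B-\delta_i)$. Both logarithms are integrable. Therefore
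\[
\E\log\frac{W(C)}{W(C_i)}=\E\log\frac1{\pi_i},
\qquad\text{where}\quad
\pi_i:=\frac{A_i+Z(B-\delta_i)}{A+Z(B)}\le1.
\]
With probability $1-o(1)$ we have $|\log\xi_1|\le\sqrt d$. On this event, apply the inequality $(s-\delta)_+\le se^{-\delta/s}$, valid for $s>0$, to each positive term. This gives
\begin{equation}\label{eq:Z}
\frac{Z(B-\delta_i)}{Z(B)}\le\exp\Bigl(-\frac{\theta\delta_i}{B+\sqrt d}\Bigr)=e^{-\gamma\iota_{x_i}}+o(1).
\end{equation}
We claim that $\pi_i\le e^{-\gamma\iota_{x_i}}+o(1)$ with probability $1-o(1)$. Since $\pi_i\le1$ always and $\gamma$ is bounded, the claim gives $\E\log(1/\pi_i)\ge\gamma\iota_{x_i}-o(1)$. Summing over $U$ gives $\gamma mc-o(d)=\theta-o(d)$, which is \eqref{eq:goal}.

\medskip\noindent\textbf{Step 4: proof of the claim.}
Since $w<h(p)=c(p)$, there is $\eta>0$, depending only on $p$ and $w$, such that $|\nu-p|\le\eta$ implies $\nu(b)\le e^{-w\iota_b/c(\nu)}$ for $b=0,1$. For such $\nu$, \eqref{eq:A} gives $A_i/A\le e^{-\gamma\iota_{x_i}}+o(1)$. Together with \eqref{eq:Z}, this proves the claim.

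Now let $|\nu-p|>\eta$, so that $c-h(\nu)\ge2\eta^2$ by Pinsker's inequality. By \eqref{eq:Z}, it suffices to show that $A/Z(B)\to0$ in probability. Put $s=\min\{\theta,B-\sqrt d\}$. The number of $l$ with $B-\log\xi_l\ge s$ is Poisson with mean $e^{B-s}\ge e^{\sqrt d}$, and is at least half its mean with probability $1-o(1)$. On this event, Stirling's formula gives
\[
\log Z(B)\ge B-s+\theta\log(es/\theta)-o(d).
\]

If $\gamma\le1$, then $s=\theta+o(d)$ and $\log Z(B)\ge mc-o(d)$. By \eqref{eq:A}, $\log(Z(B)/A)\ge2\eta^2m-o(d)$.

If $\gamma>1$, then $s=mc+o(d)$ and $\log Z(B)\ge m\gamma c(1-\log\gamma)-o(d)$. In this case $c<\gamma c\le w<c(p)$, so $\nu<p$. The definition of $w^*$ and \eqref{eq:Phi} then give $w^*\log\gamma\le\gamma c-h(\nu)$. Using $\gamma c\le w$ once more,
\[
\gamma c(1-\log\gamma)-h(\nu)\ \ge\ \Bigl(1-\frac w{w^*}\Bigr)\bigl(\gamma c-h(\nu)\bigr)\ \ge\ 2\eta^2\Bigl(1-\frac w{w^*}\Bigr).
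\]
In both cases $A/Z(B)$ is exponentially small. This proves the claim, and with it part (i).

\medskip\noindent\textbf{Part (ii).}
Part (i) gives the lower bound. If $w^*=h(p)$, a fixed set gives the upper bound. Suppose that $w^*<h(p)$. By \eqref{eq:Phi}, $\Phi\to\infty$ uniformly as $r\to\infty$. Along any sequence with $r\to1$ on which $\Phi$ is bounded, we have $\nu\to p$ and hence $\liminf\Phi\ge h(p)$. So a minimizing sequence has a limit point in $[0,p]\times(1,\infty)$, which is a minimizer. It is admissible for $\alpha>\alpha_0$, and Theorem~\ref{thm:rand} gives the upper bound.

\medskip\noindent\textbf{Part (iii).}
We must show that $rc(\nu)-h(\nu)-h(p)\log r\ge0$ for all $\nu\in[0,p]$ and $r>1$. The minimum of this expression over all $r>0$ is
\[
f(\nu)=h(p)-h(\nu)-h(p)\log\frac{h(p)}{c(\nu)}.
\]
With $\lambda=\iota_1-\iota_0$, we have $f(p)=f'(p)=0$ and
\[
f''(\nu)=\frac1{\nu(1-\nu)}-\frac{h(p)\lambda^2}{c(\nu)^2}.
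\]
The inequality of arithmetic and geometric means gives $c(\nu)^2\ge4\nu(1-\nu)\iota_0\iota_1$. \citet{Topsoe} proves that $h(p)\le\log(p)\log(1-p)/\log2=\iota_0\iota_1/\log2$ for all $p\in(0,1)$. So $f$ is convex, and hence nonnegative, whenever $\lambda^2\le4\log2$. For $0.16\le p\le\frac12$ we have $\lambda^2\le(\log5.25)^2<2.76<4\log2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For a hidden feature $i$, the agent's action is $\hat q_i=\P(X_i=1\mid H_i)$. The event that fewer than $k$ ones precede position $i$ is independent of $(X_i,H_i)$. On this event, feature $i$ is hidden only if it is zero, so its conditional expected loss is at most
\[
\E[\hat q_i^2(1-X_i)]=\E[\hat q_i^2(1-\hat q_i)]\le\E\hat q_i/4=p/4.
\]
Off this event, its conditional expected loss is at most $p(1-p)$. The expected number of positions at which the event holds is $\beta d+o(d)$, where $\beta=\alpha/p$. Hence the risk per feature is at most $\beta p/4+(1-\beta)p(1-p)+o(1)$, which is the stated bound. Its limit is below $(1-\alpha)p(1-p)$ exactly when $(1-p)^2>\frac14$.
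\end{proof}

\end{document}
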